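\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[linktoc=page,colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate}
\numberwithin{equation}{section}

\def \R {\mathbb{R}}
\def \nb {\bar{n}}
\def \nl {\underline{n}}
\def \Ch {\widehat{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The capacity of threshold networks of arbitrary widths and depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The capacity of a layered network of linear threshold neurons is the binary logarithm of the number of Boolean maps it can compute. Baldi and Vershynin showed that, for layer sizes $n_1,\ldots,n_L$ obeying a growth condition, the capacity is within a constant factor of $\sum_k \min(n_1,\ldots,n_k)n_kn_{k+1}$, and they asked whether this formula is asymptotically exact. We strengthen their theorem in two ways. First, we determine the capacity of \emph{every} layered, fully connected architecture up to an absolute constant factor, with no condition on the widths or the depth. Second, we answer their question: the cubic formula holds with leading constant one, uniformly in the depth, whenever each non-output layer is much larger than the logarithms of the depth and of the later layer sizes. The error term has optimal order. The proofs use three constructions (checksums, probes, and toggling) that let a layer store information while it transmits its input.
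\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A network of threshold neurons with prescribed layer sizes computes only finitely many Boolean maps, however its real weights are chosen. The binary logarithm of their number is the \emph{capacity} of the architecture. It bounds the information that any learning procedure can leave in the input-output map. We study the capacity $C(n_1,\ldots,n_L)$ of the fully connected feedforward architecture with $n_k$ units in layer $k$. All logarithms are to base two.

\subsection{Capacity of neurons and networks}

The single neuron is well understood. Zuev \cite{Zuev} proved that $C(n,1)=(1+o(1))n^2$. Kahn, Koml\'os and Szemer\'edi \cite{KKS} found the second-order term, and a recent preprint of Xie \cite{Xie} determines $C(n,1)$ up to a vanishing additive error. For a single polynomial threshold neuron, see \cite{BVpoly,Anthony}.

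For networks, the best result known to us is that of Baldi and Vershynin \cite[Theorem~3.1]{BV}. Put
\begin{equation}\label{eq: cubic}
\nb_k=\min(n_1,\ldots,n_k),\qquad \Ch=\sum_{k=1}^{L-1}\nb_kn_kn_{k+1}.
\end{equation}
They proved that the capacity is within an absolute constant factor of $\Ch$, provided that
\begin{equation}\label{eq: growth}
n_j>18\log(Ln_k)\quad\text{for all } j<k.
\end{equation}
They observed that some such condition is needed for this formula, and they sketched a slight relaxation of it. They also obtained the leading constant for networks with one hidden layer and one output, and left it open for deeper networks \cite[Section~14.2]{BV}. Later work on deep threshold networks \cite{Vershynin,RSPK} concerns a different quantity, the size of the separated data sets that can be memorized.

\subsection{Main results of the paper: two capacity formulas}

Our first result, Theorem~\ref{thm: general}, has no hypothesis. For $1\le k<L$, define
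\begin{equation}\label{eq: wM}
\nl_k=\min(n_{k+1},\ldots,n_L),\qquad
w_k=n_kn_{k+1}\log\Big(1+\frac{2^{\nb_k}}{n_k}\Big),\qquad
M_k=2^{\nb_k}\,\nl_k .
\end{equation}
We show that every architecture satisfies, up to absolute constant factors,
\begin{equation}\label{eq: formula}
C(n_1,\ldots,n_L)\asymp \Phi:=\min_{\lambda\ge0}\Big(\lambda+\sum_{k:\,M_k>\lambda}w_k\Big).
\end{equation}
Here $w_k$ measures what the weights between layers $k$ and $k+1$ can store. The number $M_k$ is the size of a truth table leading from the narrowest layer below these weights to the narrowest layer above them. Thus \eqref{eq: formula} says that a nearly shortest description of the network replaces the layers around the narrowest one by truth tables, and lists the other neurons one at a time.

Our second result, Theorem~\ref{thm: sharp}, gives the leading constant. If $n_j\ge K\log(Ln_k)$ for all $j\le k$ with $j<L$, where $K\ge4$, then
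$$
\big(1-O(1/K)\big)\,\Ch\le C(n_1,\ldots,n_L)\le \Ch,
$$
and the order $1/K$ of the error cannot be improved.

Section~\ref{s: notation} fixes notation and states the known results we use. Section~\ref{s: overview} contains the precise statements and an outline of the proofs.

\section{Neural architectures and their capacities}\label{s: notation}

\subsection{Threshold functions, architectures, and capacity}

Let $H^n=\{0,1\}^n$. We write $[P]$ for the truth value of a statement $P$, and $h(t)=[t\ge0]$. A \emph{threshold function} on $S\subset\R^n$ is a function $h\circ\Lambda$ with $\Lambda$ affine. The set of threshold functions on $S$ is $T(S)$, and $C(S)=\log|T(S)|$. A \emph{threshold map} is a map whose components are threshold functions.

\begin{definition}[Capacity]
The architecture $A(n_1,\ldots,n_L)$ computes the maps $f_{L-1}\circ\cdots\circ f_1$, where each $f_k:H^{n_k}\to H^{n_{k+1}}$ is a threshold map. Its capacity $C(n_1,\ldots,n_L)$ is the logarithm of the number of these maps.
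\end{definition}

When the architecture is fixed, we write $C$ for its capacity. A unit can copy any unit of the previous layer. Units that a construction does not mention are set to zero.

\subsection{Asymptotic notation}

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The letter $c$ denotes a positive absolute constant that may change between occurrences. No attempt is made to optimize constants. Let
$$
\psi(m,d)=m\log(1+2^d/m),
$$
so that $w_k=\psi(n_k,\nb_k)\,n_{k+1}$. The function $\psi$ increases in both variables, and $\psi(m,d)/m$ decreases in $m$. For positive integers $m$ and $d$,
\begin{equation}\label{eq: psi}
\min(m,2^d)\le\psi(m,d)\le2\min(md,2^d),\qquad \psi(d,d)\ge d^2/2 .
\end{equation}

\subsection{Known bounds}

A set of $N$ points in $\R^m$ carries at most $2\sum_{i\le m}\binom{N-1}{i}$ threshold functions \cite{Cover}. So if $S\subset\R^m$ and $|S|\le2^d$, then
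\begin{equation}\label{eq: Cover}
C(S)\le1+m\log(e2^d/m)\quad\text{for } m\le 2^d .
\end{equation}
For $m>2^d$ we use $C(S)\le2^d$ instead. In both cases,
\begin{equation}\label{eq: neuron upper}
C(S)\le4\psi(m,d).
\end{equation}
For the full cube, the bound $C(H^n)\ge n^2-n\log n-O(n)$ of \cite[Section~4]{KKS} gives, for all $n\ge1$,
\begin{equation}\label{eq: KKS}
C(H^n)\ge n\big(n-c\log(2n)\big)\qquad\text{and}\qquad C(H^n)\gtrsim n^2 .
\end{equation}

We also need two probabilistic facts. By Chernoff's inequality, a binomial variable with mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. The second fact is the following form of the Lov\'asz local lemma \cite[Lemma~5.1.1]{AS}.

\begin{lemma}[Local lemma]\label{lem: LLL}
Let $0<\xi<1$. Suppose that each of $N$ events has probability at most $\xi(1-\xi)^Q$ and is mutually independent of all but at most $Q$ of the others. Then with probability at least $(1-\xi)^N$ none of them occurs.
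\end{lemma}

\section{Overview of new results}\label{s: overview}

\subsection{A capacity formula for all architectures}

\begin{theorem}[General capacity formula]\label{thm: general}
For all $L\ge2$ and all positive integers $n_1,\ldots,n_L$, in the notation \eqref{eq: wM},
$$
C(n_1,\ldots,n_L)\asymp\min_{\lambda\ge0}\Big(\lambda+\sum_{k:\,M_k>\lambda}w_k\Big).
$$
\end{theorem}

The minimum is attained at one of $0,M_1,\ldots,M_{L-1}$, so it is easy to evaluate.

\begin{corollary}[Examples]
The following hold for all values of the parameters.
\begin{enumerate}[\quad 1.]
\item $C(n,m,1)\asymp\min(n^2m,\,2^n)$.
\item With $L\ge2$ layers of size $n$, $C(n,\ldots,n)\asymp\min(Ln^3,\,n2^n)$.
\item If $n_L=1$ and no hidden layer is smaller than $n_1$, then $C\asymp\min\big(\sum_kw_k,\,2^{n_1}\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $w_2\lesssim w_1\asymp n^2m$ and $M_2\le M_1=2^n$. In the other two cases all $M_k$ are equal, so $\Phi=\min(\sum_kw_k,M_1)$.
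\end{proof}

Theorem~\ref{thm: general} contains the theorem of Baldi and Vershynin, and it shows exactly how far the constant $18$ in \eqref{eq: growth} can be lowered.

\begin{corollary}[Range of the cubic formula]
Fix $K>2$. If $n_j\ge K\log(Ln_k)$ for all $j<k$, then $C\asymp\Ch$, with constants depending only on $K$. This fails for $K=2$.
\end{corollary}

\begin{proof}
For each $k$, either $n_k=\nb_k$ or $n_k\le2^{\nb_k/2}$. Hence $w_k\asymp\nb_kn_kn_{k+1}$, and the choice $\lambda=0$ gives $\Phi\lesssim\Ch$. Now take any $\lambda$. Let $i$ be the first index with $M_i\le\lambda$, if there is one, and put $d=\nb_i$. Then $n_i\le\max(d,2^{d/K})$, and $n_k\le2^{d/K}/L$ for $k>i$. Therefore
$$
\sum_{k\ge i}w_k\le2d\max(d,2^{d/K})\,2^{d/K}\le c_K2^d\le c_K\lambda .
$$
It follows that $\sum_kw_k\le(1+c_K)\Phi$. For $K=2$, take $A(n,m,m,1)$ with $n$ large and even and $m=2^{n/2-2}$. The hypothesis holds, but $\Ch\ge n2^n/16$ while $C\le2^n$.
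\end{proof}

\subsection{Asymptotic tightness}

\begin{theorem}[Sharp capacity formula]\label{thm: sharp}
Let $L\ge2$, let $N_k=\max(n_k,\ldots,n_L)$, and suppose that
$$
\delta:=\max_{1\le k<L}\frac{\log(LN_k)}{n_k}\le\frac14 .
$$
Then $(1-c\delta)\,\Ch\le C(n_1,\ldots,n_L)\le\Ch$, where $c$ is an absolute constant.
\end{theorem}

Thus $C=(1+o(1))\Ch$ along every sequence of architectures with $\delta\to0$. The depth may grow, the widths may rise and fall, and the output layer may be a single unit.

\begin{remark}[Tightness]
Fix $0<\theta<1/4$ and consider $A(n,m,m)$ with $m=2^{\lfloor\theta n\rfloor}$ and $n\to\infty$. Then $\delta\to\theta$ and $\Ch=(1+o(1))nm^2$. Applying \eqref{eq: Cover} to each unit gives $C\le(1-\theta+o(1))\Ch$. So the order of the error in Theorem~\ref{thm: sharp} is optimal. In particular, \eqref{eq: growth} alone does not make the cubic formula asymptotically exact, even when all widths tend to infinity.
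\end{remark}

\subsection{Capacity of networks: new tools}

In both theorems the work lies in the lower bound. A layer has to store information of its own, and it also has to deliver the input to the layers above it. The stacking construction of \cite{BV} divides each layer between these tasks. This costs a constant factor in the width, and therefore a power in the number of states the layer can transmit. The first loss is too large for Theorem~\ref{thm: sharp}, and the second is too large for Theorem~\ref{thm: general}.

For Theorem~\ref{thm: sharp} we keep the selector bits and the slicing lemma of \cite{BV}, but let almost every unit perform both tasks. A unit departs from its default behavior only when it is selected, and a \emph{checksum} carried with the input reveals the departure.

For Theorem~\ref{thm: general} there may be too few inputs to test each weight separately. We store information in small subsets of the cube, called \emph{probes}, each computed by two units. The underlying idea is that a gate holds a fixed pattern while each of its weights holds a position for that pattern. It comes from the circuit synthesis of Nechiporuk \cite{Nechiporuk} and Lupanov \cite{Lupanov73}, which Maass \cite{Maass} adapted to bound the VC-dimension. We need a version that works directly on the input layer and lets layers of unequal widths share one cube.

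Finally, a narrow layer has no room to hold both the input and the results computed so far. We then write the results into the input itself, reversibly, by \emph{toggling} its coordinates in the order of a butterfly network \cite{Leighton}. The local lemma allows a wide layer to perform many stages of the butterfly at once.

\subsection{Paper roadmap}

Section~\ref{s: examples} collects elementary constructions, and Section~\ref{s: upper} proves the upper bounds. Section~\ref{s: checksums} proves Theorem~\ref{thm: sharp} and is not used later. Sections~\ref{s: probes} and~\ref{s: toggling} develop probes and toggling, and Section~\ref{s: lower} completes the proof of Theorem~\ref{thm: general}. Section~\ref{s: open} lists open questions.

\section{Useful examples of threshold functions}\label{s: examples}

The facts in this section are standard. A \emph{literal} is a coordinate $x_i$ or its negation $1-x_i$.

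\begin{lemma}[Literals and equations]\label{lem: basic}
\quad
\begin{enumerate}[\quad 1.]
\item If $g\in T(H^n)$ and $\xi$ is a literal, then $g\wedge\xi$ and $g\vee\xi$ belong to $T(H^n)$.
\item The indicator of the solution set in $H^n$ of a finite system of affine equations has the form $\theta+\theta'-1$ with $\theta,\theta'\in T(H^n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, add $B(\xi-1)$ or $B\xi$, with $B$ large, to the affine function defining $g$. For the second, a generic linear combination $\Lambda$ of the equations vanishes at no point of the cube outside the solution set. Take $\theta=h(\Lambda)$ and $\theta'=h(-\Lambda)$.
\end{proof}

A \emph{sphere} in $H^r$ is the set of the $r$ points at Hamming distance one from a center. The following partition comes from the Hamming code and was used in circuit synthesis by Lupanov \cite{Lupanov58}.

\begin{lemma}[Spheres]\label{lem: spheres}
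If $r$ is a power of two, then $H^r$ can be partitioned into spheres. Every real function on a sphere is the restriction of an affine function. Every subset of a sphere is the solution set in $H^r$ of a system of affine equations.
\end{lemma}

\begin{proof}
Label the coordinates by the $r$ elements of $\mathbb F_2^{\log r}$. Take as centers the points for which the labels of the nonzero coordinates sum to zero. Each point of the cube becomes a center under exactly one coordinate flip, which gives the partition. For a sphere with center $o$, the functions $\chi_i(u)=|u_i-o_i|$ are affine on the cube, and on the sphere they are the indicators of its points. The subset with index set $A$ is defined by $\sum_i\chi_i=\sum_{i\in A}\chi_i=1$.
\end{proof}

We fix one such partition for each $r$, and ``sphere'' will mean one of its parts. The next lemma is a form of the slicing theorem \cite[Theorem~6.1]{BV}, which extends an argument of Muroga \cite{Muroga}. Let $e_1,\ldots,e_r$ be the standard basis of $\R^r$, and let $e_0=0$.

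\begin{lemma}[Slicing]\label{lem: slicing}
For finite sets $V_0,\ldots,V_r\subset\R^n$, the set $\bigcup_iV_i\times\{e_i\}$ carries at least $|T(V_0)|\prod_{i\ge1}(|V_i|+1)$ threshold functions. Here $|T(\emptyset)|=1$.
\end{lemma}

\begin{proof}
After a small perturbation, each member of $T(V_0)$ is defined by an affine function that is injective on $\bigcup_iV_i$. The weight of $e_i$ acts as a free bias on $V_i$, and it yields $|V_i|+1$ different functions there.
\end{proof}

\section{Capacity of networks: upper bounds}\label{s: upper}

For any choice of weights, layer $k$ takes at most $2^{\nb_k}$ values, which we call its \emph{reachable states}. If $n_k\ge4$, then by \eqref{eq: Cover} and the trivial bound following it, a unit of layer $k+1$ is specified on these states by $\nb_kn_k$ bits. This gives $C\le\Ch$ when $n_1,\ldots,n_{L-1}\ge4$, as in \cite[Proposition~5.2]{BV}. The hypothesis $\delta\le1/4$ forces these inequalities, so the upper bound in Theorem~\ref{thm: sharp} follows.

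\begin{proposition}[Upper bound in Theorem~\ref{thm: general}]\label{prop: upper}
For every $\lambda\ge0$,
$$
C\le2\lambda+4\sum_{k:\,M_k>\lambda}w_k .
$$
\end{proposition}

\begin{proof}
Let $r$ be the index of a narrowest layer. For $k<r$, the number $M_k=2^{\nb_k}n_r$ is non-increasing in $k$. For $k\ge r$, the number $M_k=2^{n_r}\nl_k$ is non-decreasing. Hence $\{k:M_k\le\lambda\}=\{i,\ldots,j-1\}$ for some $i\le r\le j$. If $j>r$, choose $j'\ge j$ with $n_{j'}=\nl_{j-1}$. If $j=r$, put $j'=r$.

We describe the map computed by a network from the bottom up, specifying each piece only on the reachable states, which the earlier pieces determine. For $k<i$, specify $f_k$; by \eqref{eq: neuron upper} there are at most $2^{4w_k}$ choices. If $i<r$, specify the map from layer $i$ to layer $r$ by a table of at most $M_i\le\lambda$ bits. If $j>r$, specify the map from layer $r$ to layer $j'$ by a table of at most $M_{j-1}\le\lambda$ bits. Finally, specify $f_k$ for each $k\ge j'$, again with at most $2^{4w_k}$ choices. Every $k<i$ and every $k\ge j'$ has $M_k>\lambda$, and the bound follows.
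\end{proof}

\section{Slowly expanding networks: checksums}\label{s: checksums}

In this section we prove the lower bound in Theorem~\ref{thm: sharp}. By enlarging $c$, we may assume that $\delta$ is below any given absolute constant. For $L=2$ we have $C=n_2C(H^{n_1})$, and \eqref{eq: KKS} suffices. So let $L\ge3$. Since $N_k$ is non-increasing,
\begin{equation}\label{eq: delta}
\log(LN_k)\le\delta\nb_k\quad\text{for } k<L.
\end{equation}

\subsubsection*{Step 1. Layout of the layers}
For $k<L$, let $r_k=\lceil\log(N_k+1)\rceil$ and divide layer $k$ into three parts.
\begin{enumerate}[\quad (a)]
\item The \emph{control units} hold a number $\kappa\in\{1,\ldots,L-1\}$ in $\lceil\log L\rceil$ bits, and the lowest $r_k$ bits of three non-negative integers $R_0$, $R_1$, $\gamma$. They are part of the input and are copied upward, high bits being dropped as $r_k$ decreases.
\item There is one \emph{alarm unit}.
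\item The remaining $m_k$ units are the \emph{working units}, numbered $1,\ldots,m_k$.
\end{enumerate}
The output layer has an alarm unit and $m_L=n_L-1$ working units. Put $d_k=\min(m_1,\ldots,m_k)$. By \eqref{eq: delta},
\begin{equation}\label{eq: mk dk}
m_k\ge(1-c\delta)n_k,\qquad d_k\ge(1-c\delta)\nb_k\ge2\qquad(k<L).
\end{equation}

\subsubsection*{Step 2. The stored functions}
For $k<L$ and $1\le j\le m_{k+1}$, let $S_{k,j}\subset H^{m_k}$ consist of the vectors $(x,e_i)$ with $x\in H^{d_k}$ and $0\le i\le m_k-d_k$, where we require $x_j=0$ if $j\le d_k$. Lemma~\ref{lem: slicing}, together with \eqref{eq: KKS}, \eqref{eq: delta} and \eqref{eq: mk dk}, gives
\begin{equation}\label{eq: Skj}
\begin{split}
C(S_{k,j})&\ge C(H^{d_k-1})+(m_k-d_k)(d_k-1)\\
&\ge(m_k-1)\big(d_k-c\log(2d_k)\big)\ge(1-c\delta)\,\nb_kn_k .
\end{split}
\end{equation}
Choose arbitrary functions $g_{k,j}\in T(S_{k,j})$, and extend them to threshold functions on $H^{m_k}$.

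\subsubsection*{Step 3. Construction of the network}
We define layer $k+1$ in terms of layer $k$. Let $v$ be the vector of working units of layer $k$, let $\alpha$ be its alarm unit, and let $R$ be the number it holds for $R_{(k+1)\bmod2}$. If $k\le L-2$, working unit $j$ of layer $k+1$ computes
\begin{align}
&v_j\vee\big([\kappa=k]\wedge[R=j]\wedge g_{k,j}(v)\big) &&\text{if } j\le d_{k+1},\label{eq: data}\\
&[R=j]\wedge\big([\kappa\not\equiv k \bmod 2]\vee g_{k,j}(v)\big) &&\text{if } j>d_{k+1}.\label{eq: index}
\end{align}
If $k=L-1$, it computes $g_{k,j}(v)$. For every $k<L$, the alarm unit of layer $k+1$ computes
\begin{equation}\label{eq: alarm}
\alpha\vee\big([\kappa=k-1]\wedge[v_1+\cdots+v_{m_k}>\gamma]\big).
\end{equation}
The equality tests are conjunctions of literals, and the parity test is a single literal. So all of these are threshold functions by Lemma~\ref{lem: basic}.

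\subsubsection*{Step 4. Recovering the stored functions}
Fix $k$, $j$, and a point $(x,e_i)\in S_{k,j}$. Consider the input with
$$
\kappa=k,\qquad R_{k\bmod2}=d_k+i,\qquad R_{(k+1)\bmod2}=j,\qquad \gamma=x_1+\cdots+x_{d_{k+1}},
$$
whose alarm is $0$ and whose working vector is $x$ padded with zeros. The numbers $R_0$, $R_1$, $\gamma$ are at most $N_k$, so they are intact in layers $1,\ldots,k$. If $k+1<L$, then $\gamma\le n_{k+1}$ is also intact in layer $k+1$.

In layers $2,\ldots,k$, the units of type \eqref{eq: data} copy their predecessors. In layer $k$, a unit $j'$ of type \eqref{eq: index} has its parity test satisfied, so it outputs $[d_k+i=j']$. (Layer $1$ has no such units, as $d_1=m_1$.) Thus the working vector of layer $k$ is $(x,e_i)$. If $k=L-1$, the value $g_{k,j}(x,e_i)$ appears at the output.

Suppose that $k\le L-2$, and consider layer $k+1$. A working unit $j'\ne j$ outputs $x_{j'}$ if $j'\le d_{k+1}$, and $0$ otherwise. Unit $j$ outputs $g_{k,j}(x,e_i)$; when $j\le d_{k+1}$, this uses $x_j=0$. So the working units sum to $\gamma+g_{k,j}(x,e_i)$. By \eqref{eq: alarm}, the alarm is $0$ up to layer $k+1$, equals $g_{k,j}(x,e_i)$ in layer $k+2$, and is then copied to the output.

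\subsubsection*{Step 5. Counting}
The map computed by the network determines each $g_{k,j}$ on $S_{k,j}$. By \eqref{eq: mk dk} and \eqref{eq: Skj},
$$
C\ge(1-c\delta)\sum_{k<L}\nb_kn_km_{k+1}\ge(1-c\delta)\Ch-\nb_{L-1}n_{L-1}.
$$
Comparison with the term $k=L-2$ of \eqref{eq: cubic} gives $\nb_{L-1}n_{L-1}\le\Ch/n_{L-2}\le\delta\Ch$. This proves Theorem~\ref{thm: sharp}. \qed

\section{Storage in a single layer: probes}\label{s: probes}

\subsection{Probes}

Fix a dimension $d$. A \emph{size} is a power of two $m$ with $d/8<m\le2^{d-64}$. For a size $m$, put
$$
\eta=d-\log m\ge64,\qquad \omega(m)=m\eta\le2^{d-58}.
$$
Let $\ell\ge4$ be the power of two in $(\eta/32,\eta/16]$, and let $Z=2^{3\ell}$. A size is \emph{small} if $m\le d/4$, and \emph{large} otherwise. There is at most one small size.

Split $x\in H^d$ into consecutive groups of coordinates,
$$
x=(t,s,u,z),\qquad u\in H^\ell,\quad z\in H^{3\ell},
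$$
where $s\in H^m$ if $m$ is small and $s\in H^{\log m}$ if $m$ is large. The prefix $t$ is the \emph{address}. Since $4\ell\le\eta/4\le d/4$, the address has at least $\eta/2$ coordinates, and at least $d/2$ if $m$ is small.

A \emph{slot} is a set $\{t\}\times\Sigma\times U\times H^{3\ell}$, where $U$ is a sphere of $H^\ell$, and $\Sigma$ is a sphere of $H^m$ if $m$ is small and all of $H^{\log m}$ if $m$ is large. In both cases $|\Sigma|=m$. The slots partition $H^d$ into sets of $m\ell Z$ points.

\begin{definition}[Probe]
A probe of size $m$ is a subset of a slot of the form
$$
P=\{(t,s,u,a(s)):\ s\in\Sigma',\ u\in A\},
$$
where $\Sigma'\subset\Sigma$, $A\subset U$ and $a:\Sigma'\to H^{3\ell}$ are arbitrary. We call $A$ its pattern, and $a(s)$ its position at $s$.
\end{definition}

Define the \emph{encoding} $E_m(x)$ to be $x$ if $m$ is small, and $x$ followed by the $m$ indicators $[s=\sigma]$, $\sigma\in H^{\log m}$, if $m$ is large. It is a threshold map.

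\begin{lemma}[Computing a probe]\label{lem: probe}
For each probe $P$ of size $m$, there is a system of affine equations in $E_m(x)$ that holds exactly when $x\in P$.
\end{lemma}

\begin{proof}
The conditions that $t$ is the address of $P$, that $s\in\Sigma'$, and that $u\in A$ are affine equations, by Lemma~\ref{lem: spheres} and the definition of $E_m$. For the same reasons, for each $\sigma\in\Sigma$ there is an affine function $\chi_\sigma$ of $E_m(x)$ that equals $[s=\sigma]$ whenever $s\in\Sigma$. Add the vector equation $z=\sum_{\sigma\in\Sigma'}\chi_\sigma\,a(\sigma)$.
\end{proof}

By Lemma~\ref{lem: basic}, if a layer holds $E_m(x)$, then $[x\in P]$ is an affine function of two units in the next layer. The same is true of its product with any literals held in the first of these layers.

\subsection{Counting unions of probes}

\begin{lemma}[Storage]\label{lem: storage}
Let $m_1,\ldots,m_p$ be sizes with $\Omega:=\sum_j\omega(m_j)\le2^d$. Then at least $2^{\Omega/64}$ subsets of $H^d$ are disjoint unions of probes $P_1,\ldots,P_p$ of sizes $m_1,\ldots,m_p$. If all sizes are equal, we may also require that $P_1,\ldots,P_\ell$ share a slot, that $P_{\ell+1},\ldots,P_{2\ell}$ share a slot, and so on.
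\end{lemma}

\begin{proof}
Suppose the size $m$ occurs $p_m\ge1$ times. We put these probes into slots in their given order, $Z/2$ to a slot. Since $\ell$ divides $Z/2$, this meets the last requirement. Reserve the least number of addresses that supplies $\lceil2p_m/Z\rceil$ slots. These addresses account for at most
$$
\frac{2p_m}{Z}\cdot m\ell Z+2^{d-\eta/2}\le\frac{p_m\,\omega(m)}{8}+2^{d-\eta/2}
$$
points of the cube. Different sizes have different integers $\eta\ge64$, so the sum of these bounds over $m$ is less than $2^d$. By the converse of Kraft's inequality, the addresses can be chosen so that none is a prefix of another. Then all the slots we use are disjoint.

Consider a slot with $N\le Z/2$ probes. Give them fixed non-empty patterns, using each pattern at most $Z2^{-\ell}$ times. This is possible because $(2^\ell-1)Z2^{-\ell}\ge Z/2$. Take $\Sigma'=\Sigma$. At each $s\in\Sigma$, give the $N$ probes distinct positions, which can be done in at least $(Z/2)^N$ ways. The probes are then disjoint. Their union determines, for each pattern, the set of positions at $s$ that carry it. Hence at most $(Z2^{-\ell})^N$ choices at $s$ produce the same union. The slot therefore admits at least $2^{(\ell-1)mN}$ different unions. Since $(\ell-1)m\ge\omega(m)/64$, multiplying over the slots completes the proof.
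\end{proof}

To fill several cubes, we use the following observation.

\begin{lemma}[Grouping]\label{lem: grouping}
Consider a sequence of numbers in $[0,2^{d-1}]$ with sum $W$, and an integer $b\ge1$. Some initial segment with sum at least $\min(W,b2^{d-1})$ can be cut into at most $b$ consecutive groups, each with sum at most $2^d$.
\end{lemma}

\begin{proof}
Close a group as soon as its sum reaches $2^{d-1}$. Stop after $b$ groups, or at the end of the sequence.
\end{proof}

The next lemma will be used to build permutations of the cube from probes.

\begin{lemma}[Transversals]\label{lem: transversals}
Let $m$ be a size. Suppose that $H^d$ is partitioned into pairs, and that the two points of each pair differ only within the first $d/2$ coordinates. Then there are at least $2^{2^d/4}$ sets $F\subset H^d$ that contain exactly one point of each pair and are disjoint unions of at most $2^{d+6}/\omega(m)$ probes of size $m$.
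\end{lemma}

\begin{proof}
A \emph{page} is the set of the $Q=2^{4\ell}$ points with given $(t,s)$. Put $\mu=Z2^{-\ell}=2^{2\ell}\ge256$. Say that $F$ is \emph{balanced} on the page $(t,s)$ if, for each sphere $U\subset H^\ell$ and each $A\subset U$, at most $2\mu$ values of $z$ satisfy
$$
\{u\in U:\ (t,s,u,z)\in F\}=A .
$$

Suppose that $F$ is balanced on every page. In each slot, take $2\mu$ probes of each pattern $A$. At each $s$, distribute the values $z$ just described among these probes, at most one to a probe, and omit $s$ from the set $\Sigma'$ of every probe that receives none. This represents $F$ as a disjoint union of $2Z$ probes per slot. The total number of probes is $2^{d+1}/(m\ell)\le2^{d+6}/\omega(m)$.

Now form $F$ by choosing one point from each pair, uniformly and independently. The points of a pair have the same $(u,z)$, so they lie in different pages. Hence $F$ meets each page in a uniformly random subset. By Chernoff's inequality and a union bound over the at most $\mu$ choices of $(U,A)$, the set $F$ is unbalanced on a given page with probability at most
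$$
\mu e^{-\mu/3}\le\frac1{4\mu^2}=\frac1{4Q}\le\frac1Q\Big(1-\frac1Q\Big)^Q .
$$
This event depends on $Q$ pairs, each of which meets one other page. By Lemma~\ref{lem: LLL}, $F$ is balanced on all pages with probability at least $(1-1/Q)^{2^d/Q}\ge2^{-2^d/4}$. There are $2^{2^d/2}$ equally likely sets $F$, and the lemma follows.
\end{proof}

\subsection{The contribution of one layer}

Call a layer $k<L$ \emph{unsaturated} if $n_k\le2^{\nb_k-68}$. In particular, such a layer has $\nb_k\ge68$. Given also a dimension $d$ with $\nb_k-3\le d\le\nb_k$, define the \emph{fitted size} of layer $k$ to be the power of two $m$ that lies in
$$
(n_k/8,\,n_k/4]\quad\text{if } n_k\ge4\nb_k,\qquad\qquad (d/8,\,d/4]\quad\text{otherwise.}
$$
Then $d/8<m\le n_k/4\le2^{d-64}$. So $m$ is a size, and the small size exists as well. We have $m\asymp n_k$, and the numbers $\eta$ and $\log(2^{\nb_k}/n_k)$ are at least $64$ and differ by $O(1)$. Hence
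\begin{equation}\label{eq: fitted}
\omega(m)\asymp\psi(n_k,\nb_k).
\end{equation}
The encoding $E_m$ requires extra units only if $n_k\ge4\nb_k$. In that case $k\ge2$, and at most $n_k/4$ extra units are needed.

\begin{proposition}[One layer]\label{prop: one layer}
For every architecture and every $k<L$, we have $C\gtrsim\min(w_k,M_k)$.
\end{proposition}

\begin{proof}
Let $d=\nb_k$ and $\rho=\nl_k$. We can copy a vector $x\in H^d$ from the input to layer $k$, and we can copy $\rho$ bits from any later layer to the output. We first show that
\begin{equation}\label{eq: direct}
C\gtrsim\rho\,\psi(n_k,d).
\end{equation}
If $n_k<2d$, then $C\ge\rho\,C(H^d)\gtrsim\rho d^2$, which suffices by \eqref{eq: psi}. Otherwise $k\ge2$. Let $q$ be the largest power of two not exceeding $\min(n_k/2,2^d)$. In layer $k$, append to $x$ the $q$ indicators of the values of its first $\log q$ coordinates. By Lemma~\ref{lem: slicing}, the reachable states of layer $k$ carry at least $(1+2^d/q)^q$ threshold functions. So $C\ge\rho\,\psi(q,d)$. Either $q>n_k/4$ or $q=2^d$, and in both cases $\psi(q,d)\gtrsim\psi(n_k,d)$. This proves \eqref{eq: direct}.

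If $n_{k+1}=\rho$, then \eqref{eq: direct} reads $C\gtrsim w_k$. If layer $k$ is saturated, then \eqref{eq: direct} and \eqref{eq: psi} give $C\gtrsim M_k$. In the remaining case, layer $k$ is unsaturated, $n_{k+1}\ge2$, and $k\le L-2$. Let layer $k$ hold $E_m(x)$ for the fitted size $m$, and let layer $k+1$ compute $p=\lfloor n_{k+1}/2\rfloor$ probes. Group them by Lemma~\ref{lem: grouping} with $b=\rho$, each probe counting as $\omega(m)$. The indicator of the union of a group is computed by one unit of layer $k+2$ and is copied to the output. Lemma~\ref{lem: storage} and \eqref{eq: fitted} give
$$
C\ge\tfrac1{64}\min\big(p\,\omega(m),\,\rho2^{d-1}\big)\gtrsim\min(w_k,M_k). \qedhere
$$
\end{proof}

The contributions of different layers are easy to add when there is room to carry them next to the input.

\begin{proposition}[Accumulating]\label{prop: accumulating}
Suppose that $r<L$, that $\nl_r\ge4\nb_r$, and that layers $r,\ldots,L-1$ are unsaturated. Then
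$$
C\gtrsim\min\Big(M_r,\ \sum_{k=r+1}^{L-2}w_k\Big).
$$
\end{proposition}

\begin{proof}
Let $d=\nb_r$, so that $\nb_k=d$ for all $k\ge r$. Copy $x\in H^d$ through the whole network. In each layer above $r$, reserve $b=\lfloor\nl_r/4\rfloor$ further units as accumulators, initially zero. This uses at most half of each of these layers.

Select the even or the odd indices $k\in[r+1,L-2]$, whichever have the larger sum of $w_k$. For each selected $k$, the free half of layer $k$ completes the encoding of fitted size, and the free half of layer $k+1$ computes $\lfloor n_{k+1}/4\rfloor$ probes of that size. Apply Lemma~\ref{lem: grouping} to the numbers $\omega(m)$ of all these probes, and assign one accumulator to each group. In layer $k+2$, an accumulator takes the disjunction of its old value and the indicators of its probes from layer $k+1$. Elsewhere it is copied. At the output, each accumulator is the indicator of the union of its group. Lemma~\ref{lem: storage} and \eqref{eq: fitted} complete the proof.
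\end{proof}

\section{Networks with narrow layers: toggling}\label{s: toggling}

We now add the contributions of many layers using only one spare unit in the narrow ones.

\begin{proposition}[Toggling]\label{prop: toggling}
Let $\nu=\min(n_1,\ldots,n_L)$. Suppose that $r<L$ and that layers $1,\ldots,r$ are unsaturated. Then
$$
C\gtrsim\min\Big(\nu\,2^{\nb_r},\ \sum_{k=8}^{r-2}w_k\Big).
$$
\end{proposition}

\subsection{Toggles and sweeps}

Put $b=\lceil\nu/4\rceil$. For $k\le r$ we have $\nb_k\ge\max(\nu,68)$, and therefore
\begin{equation}\label{eq: b}
b\le(\nb_k-3)/2 .
\end{equation}

\begin{definition}[Toggles and sweeps]
Let $1\le i\le b<D\le n_1$. For $x\in H^{n_1}$, let $x'\in H^{D-2}$ consist of the coordinates $x_j$ with $j<D$ and $j\ne i$. The $(D,i)$-toggle with control set $G\subset H^{D-2}$ is the map that flips $x_i$ if $x_D=1$ and $x'\in G$, and otherwise leaves $x$ unchanged. A sweep of level $D$ is a sequence of $(D,i)$-toggles for $i=1,\ldots,b$, applied in this order.
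\end{definition}

A toggle is a bijection, and it involves only the first $D$ coordinates. The composition of $(D,i)$-toggles with disjoint control sets is the $(D,i)$-toggle controlled by their union. For a single sweep, the next lemma is the unique path property of the butterfly network.

\begin{lemma}[Unique decoding]\label{lem: decoding}
Let $\pi$ be obtained by applying sweeps of given, strictly decreasing levels. Then the first $b$ components of $\pi$ determine all the control sets.
\end{lemma}

\begin{proof}
The other coordinates are never changed, so $\pi$ is known. Let $D$ be the lowest level. On inputs with $x_j=0$ for all $j>D$, the earlier sweeps act as the identity. These inputs reveal the map performed by the last sweep, since that map involves only the first $D$ coordinates. We can cancel this bijection and repeat, so the map performed by each sweep is known.

Within a sweep, the state after $i$ toggles consists of the first $i$ coordinates of the output and the remaining coordinates of the input. Thus all partial compositions are known. They are bijections, so each toggle is known too.
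\end{proof}

\subsection{Proof of Proposition~\ref{prop: toggling}}

\subsubsection*{Step 1. Three kinds of blocks}
Call an index $k$ \emph{wide} if $n_{k+1}\ge4\nb_k$. If $k\ge2$ is not wide, then $w_k\le8n_k\nb_k^2$ by \eqref{eq: psi}. If in addition $k-1$ is wide, we use $w_{k-1}\ge\psi(\nb_k,\nb_k)\,n_k$ to get $w_k\le16w_{k-1}$. If $k-1$ is not wide either, then $n_k\le4\nb_k$, and so $w_k\le32\nb_k^3$. Hence
\begin{equation}\label{eq: three sums}
\sum_{k=8}^{r-2}w_k\lesssim\sum_{k=7}^{r-2}\nb_k^3+\sum_{\substack{7\le k\le r-2\\ k\text{ wide}}}w_k .
\end{equation}

With each $k\in[7,r-2]$ we associate a \emph{narrow block}, consisting of layers $k-6,\ldots,k$ and having \emph{value} $\nb_k^3$. With each wide $k$ in this range we also associate a block consisting of layers $k-1,\ldots,k+2$ and having value $w_k$. The latter block is \emph{light} if $w_k\le c_12^{\nb_k}$ and \emph{heavy} otherwise, where the absolute constant $c_1$ is chosen in Step 4. The \emph{level} of a block with index $k$ is $D=\nb_k-1$.

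By \eqref{eq: three sums}, there is a family of blocks of one kind, with indices in one residue class modulo $6$, whose total value is $V\gtrsim\sum_{k=8}^{r-2}w_k$. We use only these blocks. They share at most their end layers, and their levels are non-increasing. Let $V_D$ be the total value of the blocks of level $D$.

The network will apply toggles to a state $x\in H^{n_1}$, initially the input. A layer $j\le r$ that is not interior to a block holds the first $\nb_j-1$ coordinates of the current state. The layers above $r$ hold the first $b$ coordinates. A block of level $D$ applies only toggles of level $D$, so no block needs a coordinate that has been dropped. We claim the following.
\begin{equation}\label{eq: claim}
\begin{gathered}
\text{The blocks of level $D$ can together perform}\\
\text{at least $2^{c\min(V_D,\,b2^D)}$ different sweeps of level $D$.}
\end{gathered}
\end{equation}
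Given this, Lemma~\ref{lem: decoding} yields
$$
C\gtrsim\sum_D\min(V_D,b2^D)\ge\min\big(V,\,b2^{\nb_r-1}\big),
$$
which proves the proposition. It remains to verify \eqref{eq: claim} for each kind of block. Toggles that are not specified below have empty control sets.

\subsubsection*{Step 2. Narrow blocks}
Work in dimension $d=D-2$ with the small size $m$. Then $m\asymp\eta\asymp\ell\asymp d$. Let $G$ be a disjoint union of $\ell$ probes in one slot, with address $t^0$. We show that a narrow block can perform the $(D,i)$-toggle with control set $G$, for any $i\le b$.

Write $x'=(t,s,u,z)$. Lemmas~\ref{lem: basic} and~\ref{lem: probe}, with $t^0$ substituted for $t$, give threshold functions $\theta_1,\ldots,\theta_{2\ell}$ of $(s,u,z)$ such that
$$
[x'\in G]=\theta_1+\cdots+\theta_{2\ell}-\ell\qquad\text{whenever } t=t^0 .
$$
The address has at least $d/2\ge2\ell$ coordinates. Once we know that $t=t^0$, they can serve as workspace and be restored afterwards. We carry $x_1,\ldots,x_D$ through six layers, making the following changes, where $j$ runs over $1,\ldots,2\ell$.
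\begin{enumerate}[\quad 1.]
\item Add the unit $\phi=x_D\wedge[t=t^0]$.
\item Replace $t_j$ by $t_j\wedge\neg\phi$.
\item Replace $t_j$ by $t_j\vee(\phi\wedge\theta_j)$.
\item Simultaneously replace $\phi$ by $\alpha=\phi\wedge[t_1+\cdots+t_{2\ell}>\ell]$, and replace $t_j$ by $t_j\vee\phi$ if $t^0_j=1$ and by $t_j\wedge\neg\phi$ if $t_j^0=0$.
\item Replace the two units $x_i$ and $\alpha$ by $x_i\wedge\neg\alpha$ and $\neg x_i\wedge\alpha$.
\item Take the disjunction of these two units as the new $x_i$.
\end{enumerate}
Each step is a threshold map by Lemma~\ref{lem: basic}, and each uses at most $D+1=\nb_k$ units. After the fourth step, the original $x$ is restored and $\alpha=x_D\wedge[x'\in G]$. The last two steps flip $x_i$ exactly when $\alpha=1$, as required.

Assign to each block the number $\ell\,\omega(m)$, which is $\asymp\nb_k^3$ and at most $d^3\le2^{d-1}$. Form at most $b$ consecutive groups of blocks by Lemma~\ref{lem: grouping}. Let the $i$-th group perform the $(D,i)$-toggle, each of its blocks supplying $\ell$ of the probes in Lemma~\ref{lem: storage}. The control sets of different groups can be chosen independently, so that lemma gives \eqref{eq: claim}.

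\subsubsection*{Step 3. Light blocks}
Again let $d=D-2$. For the block with index $k$, let $m$ be the fitted size of layer $k$, and let
$$
p=\min\big(\lfloor n_{k+1}/8\rfloor,\ \lfloor2^{d-1}/\omega(m)\rfloor\big).
$$
By \eqref{eq: fitted} and lightness, $w_k\lesssim p\,\omega(m)\le2^{d-1}$.

Let $G$ be a disjoint union of $p$ probes of size $m$, and let $i\le b$. Layer $k$ holds $x_1,\ldots,x_D$ and the extra units of $E_m(x')$. Layer $k+1$ holds $x_1,\ldots,x_D$ and four units for each probe $P$. Two of them represent $x_D(1-x_i)[x'\in P]$, and two represent $x_Dx_i[x'\in P]$. There is room for these units because $k$ is wide. The value of coordinate $i$ after the $(D,i)$-toggle with control set $G$ is
$$
x_i+x_D(1-x_i)[x'\in G]-x_Dx_i[x'\in G].
$$
This is an affine function of layer $k+1$, so layer $k+2$ can compute it. Group the blocks according to the numbers $p\,\omega(m)$ and apply Lemma~\ref{lem: storage} to each group, as in Step 2. This gives \eqref{eq: claim}.

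\subsubsection*{Step 4. Heavy blocks}
Now let $d=D-1$, and identify $H^d$ with the face $x_D=1$ of $H^D$. For the block with index $k$, let $m$ be the fitted size of layer $k$, and let
$$
p=\lfloor n_{k+1}/8\rfloor,\qquad \beta_k=\big\lfloor p\,\omega(m)/2^{d+6}\big\rfloor .
$$
By \eqref{eq: fitted}, we can choose $c_1$ so that every heavy block has $\beta_k\ge1$. Then $\beta_k\asymp w_k/2^d$. Distribute the indices $1,\ldots,b$ in order among the blocks of level $D$, giving $\beta_k$ consecutive indices to block $k$, until the indices or the blocks run out. The number of indices distributed is $\gtrsim\min(V_D/2^d,\,b)$.

Fix a block and one of its indices $i$. Suppose that the toggles for the earlier indices of this block have been chosen, and let $\tau:H^d\to H^d$ be their composition. Pair $x$ with $y$ if $\tau(x)$ and $\tau(y)$ differ exactly in coordinate $i$. Since $\tau$ is a bijection that changes only the first $b$ coordinates, \eqref{eq: b} shows that Lemma~\ref{lem: transversals} applies to these pairs.

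A $(D,i)$-toggle decides, separately for each pair, whether to exchange $\tau(x)$ and $\tau(y)$. So for each set $F$ containing exactly one point of each pair, there is exactly one $(D,i)$-toggle that makes coordinate $i$ equal to $[x\in F]$, where $x$ is the state \emph{entering the block}. Different sets give different toggles. Choose any set $F_i$ supplied by Lemma~\ref{lem: transversals}. This leaves at least $2^{2^d/4}$ choices for the toggle, whatever the earlier choices were.

The later toggles of the block do not change coordinate $i$. Its value on leaving the block is therefore $[x\in F_i]$ if $x_D=1$, and $x_i$ if $x_D=0$. This equals
\begin{equation}\label{eq: heavy}
h\big(x_i-x_D+2x_D\,[(x_1,\ldots,x_d)\in F_i]-1\big).
\end{equation}
The sets $F_i$ of the block consist of at most $\beta_k2^{d+6}/\omega(m)\le p$ probes in total. As in Step 3, layer $k$ holds the state and its encoding, and layer $k+1$ holds the state and two units per probe, representing the product of its indicator with $x_D$. Then layer $k+2$ computes \eqref{eq: heavy} for all indices $i$ of the block at once. Multiplying the numbers of choices over all distributed indices gives \eqref{eq: claim}. Proposition~\ref{prop: toggling} is proved. \qed

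\section{Capacity of networks: the general lower bound}\label{s: lower}

\begin{proof}[Proof of Theorem~\ref{thm: general}]
Proposition~\ref{prop: upper} gives $C\le4\Phi$. For the lower bound, put $\lambda=\Phi/2$ and $\nu=\min(n_1,\ldots,n_L)$, and define
$$
J=\{k<L:\ M_k>\lambda\},\qquad I=\{k<L:\ 4\nu\,2^{\nb_k}>\lambda\}.
$$
The definition of $\Phi$ gives $\sum_{k\in J}w_k\ge\Phi-\lambda=\lambda$. We must show that $C\gtrsim\lambda$.

Every $k\in I\cup J$ has $M_k>\lambda/4$. If one of these indices has $w_k\ge2^{-70}\lambda$, then Proposition~\ref{prop: one layer} finishes the proof. So assume that
\begin{equation}\label{eq: small terms}
w_k<2^{-70}\lambda\quad\text{for all } k\in I\cup J.
\end{equation}
For such $k$, \eqref{eq: psi} gives
$$
\min(n_k,2^{\nb_k})\le\frac{w_k}{n_{k+1}}<\frac{2^{-68}M_k}{n_{k+1}}\le2^{\nb_k-68},
$$
so layer $k$ is unsaturated. At least one of the following two cases occurs.

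\emph{Case 1: $\sum_{k\in I}w_k\ge\lambda/2$.} Since $\nb_k$ is non-increasing, $I=\{1,\ldots,r\}$ for some $r$, and $\nu2^{\nb_r}>\lambda/4$. The sum in Proposition~\ref{prop: toggling} omits at most nine indices of $I$, so by \eqref{eq: small terms} it is at least $\lambda/4$. That proposition gives $C\gtrsim\lambda$.

\emph{Case 2: $\sum_{k\in J\setminus I}w_k\ge\lambda/2$.} Let $r$ be the least element of $J\setminus I$. Then
$$
2^{\nb_r}\nl_r=M_r>\lambda\ge4\nu\,2^{\nb_r},
$$
so $\nl_r>4\nu$, and consequently $\nb_r=\nu$. It follows that $M_k$ is non-decreasing for $k\ge r$, and that $J\setminus I=\{r,\ldots,L-1\}$. The hypotheses of Proposition~\ref{prop: accumulating} hold. Its sum omits at most two indices of $J\setminus I$, so it is at least $\lambda/4$. Again $C\gtrsim\lambda$.
\end{proof}

\section{Open questions}\label{s: open}

\subsection{Leading constants for exponentially large networks}
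When $\delta$ stays bounded away from zero, our results determine the capacity only up to a constant factor. The first case to settle is $A(n,m,1)$ with $m=2^{\lfloor\theta n\rfloor}$ and fixed $0<\theta<1$. Does $C(n,m,1)/(n^2m)$ converge, and to what function of $\theta$?

\subsection{Restricted capacity}
Our constructions use the product structure of the cube. It would be interesting to find a counterpart of Theorem~\ref{thm: general} for an arbitrary set of inputs $S\subset H^{n_1}$; compare \cite[Section~14.3]{BV}. Such a formula must involve $C(S)$ as well as $|S|$, as the case $L=2$ already shows.

\begin{thebibliography}{99}

\bibitem{AS} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem{Anthony} M. Anthony, \emph{Logarithmic asymptotics for polynomial threshold functions}, arXiv:2610.34378, 2026.

\bibitem{BV} P. Baldi and R. Vershynin, \emph{The capacity of feedforward neural networks}, Neural Networks 116 (2019), 288--311. Numbering follows arXiv:1901.00434.

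\bibitem{BVpoly} P. Baldi and R. Vershynin, \emph{Polynomial threshold functions, hyperplane arrangements, and random tensors}, SIAM J. Math. Data Sci. 1 (2019), 699--729.

\bibitem{Cover} T. M. Cover, \emph{Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition}, IEEE Trans. Electron. Comput. 14 (1965), 326--334.

\bibitem{KKS} J. Kahn, J. Koml\'os and E. Szemer\'edi, \emph{On the probability that a random $\pm1$-matrix is singular}, J. Amer. Math. Soc. 8 (1995), 223--240.

\bibitem{Leighton} F. T. Leighton, \emph{Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes}, Morgan Kaufmann, 1992.

\bibitem{Lupanov58} O. B. Lupanov, \emph{On the synthesis of contact circuits}, Dokl. Akad. Nauk SSSR 119 (1958), 23--26.

\bibitem{Lupanov73} O. B. Lupanov, \emph{On the synthesis of circuits from threshold elements}, Problemy Kibernetiki 26 (1973), 109--140.

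\bibitem{Maass} W. Maass, \emph{Neural nets with superlinear VC-dimension}, Neural Computation 6 (1994), 877--884.

\bibitem{Muroga} S. Muroga, \emph{Lower bounds of the number of threshold functions and a maximum weight}, IEEE Trans. Electron. Comput. 14 (1965), 136--148.

\bibitem{Nechiporuk} \'E. I. Nechiporuk, \emph{On the design of circuits from threshold elements}, Dokl. Akad. Nauk SSSR 154 (1964), 763--766.

\bibitem{RSPK} S. Rajput, K. Sreenivasan, D. Papailiopoulos and A. Karbasi, \emph{An exponential improvement on the memorization capacity of deep threshold networks}, arXiv:2106.07724, 2021.

\bibitem{Vershynin} R. Vershynin, \emph{Memory capacity of neural networks with threshold and rectified linear unit activations}, SIAM J. Math. Data Sci. 2 (2020), 1004--1033.

\bibitem{Xie} X. Xie, \emph{Boolean threshold functions, neuron capacity, and memory retrieval}, arXiv:2609.29756, 2026.

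\bibitem{Zuev} Yu. A. Zuev, \emph{Asymptotics of the logarithm of the number of threshold functions of the algebra of logic}, Soviet Math. Dokl. 39 (1989), 512--513.

\end{thebibliography}

\end{document}
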